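# SHARP EQUIVALENCE THEORY FOR OPTIMAL EXPERIMENTAL DESIGN

Claude

*Autonomous unpublished manuscript*

The general equivalence theorems of Pukelsheim and Titterington (1983) are strengthened in two ways. First, let $s$ parameters of interest be estimable under an information matrix of rank deficiency $q\ge1$, and let the information functional be differentiable. If no direction supported by $n>q$ points improves the design, then its efficiency is at least $1-q/n$. The number of points needed, in the worst case, to certify efficiency $1-\varepsilon$ in this way is of exact order $q\min(s,1/\varepsilon)$, and to certify optimality it is exactly $sq+1$. Secondly, for every non-zero, non-negative concave criterion on a set of designs closed under countable mixtures, a best possible bound is given for the maximal sensitivity after augmentation of a design. It follows that the maximal sensitivity has infimum one even when no optimal design exists, which answers a question of those authors, and that in the matrix problem all its local minimizers are optimal.

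*AMS subject classifications.* 62K05, 90C25.

*Key words and phrases.* Optimal design, equivalence theorem, singular information matrix, directional derivative, efficiency, augmentation.

**1. Introduction.** Two features account for the usefulness of the theorem of Kiefer and Wolfowitz (1960). A design can be tested one point at a time, and the resulting maximal sensitivity is itself a criterion whose minimizers are the optimal designs. The extension to general criteria (Whittle, 1973, Kiefer, 1974, Pukelsheim, 1980, Pukelsheim and Titterington, 1983) keeps each feature only in part.

At a singular information matrix the one-point directions no longer suffice. Theorem 2 of the last paper, which settled a conjecture of Silvey (1978), restores them at the price of an unknown matrix $H$. In the General Equivalence Theorem of Pukelsheim (1993, Chapter 7) the unknown is a generalized inverse. One may use instead the directional derivatives computed by Gaffke (1985), but these are non-linear in the direction, so that mixtures of points have to be examined. As for the second feature, Theorem 3 of Pukelsheim and Titterington minimizes the sensitivity of the *closure* of the criterion. They ask whether the sensitivity of the criterion itself can have infimum greater than one, and remark that Whittle's proof does not cover problems without an optimal solution. The present paper gives a sharp quantitative form to both theorems.

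Section 2 poses the problem. In Section 3, the efficiency of a singular design is bounded by its derivatives towards $n$-point designs. For differentiable criteria the loss is at most a factor $1-q/n$, where $q$ is the rank deficiency, whatever the number of parameters; a weaker bound holds for every information functional. Section 4 supplies matching examples. The nearest result known to us is the generalization of Jung's theorem by Henk (1992), which Brandenberg and König (2013) used to find optimal core-sets for enclosing balls. It corresponds to $q=1$ and a constant nuisance regressor. Similar factors occur in the rounding of approximate designs (Nikolov, Singh and Tantipongpipat, 2022, Lau, Wang and Zhou, 2024), but they involve the full dimension of the model.

Section 5 determines how far the maximal sensitivity can be reduced by reallocating a given fraction of the observations. Neither compactness, semi-continuity nor finite dimension is assumed. A by-product is a construction of Silvey's matrix $H$ to any prescribed tolerance.

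Finally, Section 6 removes the closure from the equivalence theorem, answers the question above in the negative, and replaces global by local minimization. For smooth criteria the last step has a precedent in the work of Marcotte (1985) on the gap function of Hearn (1982).

We abbreviate Rockafellar (1970) to [R] and Pukelsheim and Titterington (1983) to [PT].

**2. The optimal design problem and its directional derivatives.** We use the notation of [PT]. Thus NND($k$) and PD($k$) are the non-negative definite and the positive definite symmetric $k\times k$ matrices, $\le$ is the Loewner ordering, and $\langle A,B\rangle=\operatorname{tr}AB$. The set $\mathcal M\subset\mathrm{NND}(k)$ is compact and convex and meets PD($k$). The $k\times s$ matrix $K$ has rank $s$, and $\mathcal A(K)$ consists of the $A\in\mathrm{NND}(k)$ whose range contains that of $K$. Put $J(A)=(K'A^-K)^{-1}$ on $\mathcal A(K)$ and $J(A)=0$ elsewhere. By the Gauss–Markov theorem,

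$$J(A)=\min\{L'AL : K'L=I_s\},\qquad A\in\mathcal A(K).\tag{1}$$

An *information functional* $j$ is concave, positively homogeneous and non-negative on NND($s$), and positive on PD($s$); it is then isotone. The function $\phi=j\circ J$ is concave, and the design problem is

$$\text{(P)}\qquad\text{Maximize }\phi(M),\quad\text{subject to}\quad M\in\mathcal M.$$

Write $v=\sup_{\mathcal M}\phi$, $\operatorname{eff}(M)=\phi(M)/v$ and $g=\log\phi$. When $\phi(M)>0$ define the *sensitivity*

$$\psi(M,A)=1+g'(M;A-M)=\lim_{\tau\searrow0}\frac{\phi((1-\tau)M+\tau A)-(1-\tau)\phi(M)}{\tau\phi(M)},\tag{2}$$

and let $d(M)=\sup_{A\in\mathcal M}\psi(M,A)$. When $\phi(M)=0$ let $d(M)=\infty$. The quotient in (2) increases as $\tau$ decreases. Hence $\psi(M,\cdot)$ is concave, and

$$\psi(M,A)\ge\phi(A)/\phi(M),\qquad 1/d(M)\le\operatorname{eff}(M)\le1.\tag{3}$$

From (2) and (3), $M$ is optimal if and only if $d(M)=1$. The function used in [PT] is

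$$d_g(M)=\inf_{B\in\partial g(M)}\max_{A\in\mathcal M}\langle A,B\rangle,$$

where $\partial g(M)$ is the set of symmetric $B$ such that $g(A)\le g(M)+\langle A-M,B\rangle$ for all $A$. It too is infinite outside $\mathcal A(K)$.

Now fix $M\in\mathcal M\cap\mathcal A(K)$, and put $C=J(M)$ and $q=k-\operatorname{rank}M$. Let the columns of the $k\times q$ matrix $Z$ be an orthonormal basis of the nullspace of $M$; if $q=0$, terms containing $Z$ are absent. Put $U=M^+KC$ and $L_Y=U+ZY$ for $Y\in\mathbb R^{q\times s}$. Then $K'L_Y=I_s$, $ML_Y=KC$ and $L_Y'ML_Y=C$. For $A\in\mathrm{NND}(k)$ define the residual matrix

$$R(A)=\min_Y L_Y'AL_Y=U'AU-U'AZ(Z'AZ)^+Z'AU.\tag{4}$$

The minimum is attained at the solutions of the normal equation $Z'AL_Y=0$. The function $R$ is positively homogeneous and superadditive.

Let $\mathcal D=\partial j(C)/j(C)$. This set is non-empty, compact and convex ([R], Theorem 23.4). By homogeneity its members satisfy $\langle C,D\rangle=1$ and $j(E)\le j(C)\langle E,D\rangle$ on NND($s$), so they are non-negative definite. Denote by $p$ the dimension of the linear span of $\mathcal D$. Then $1\le p\le s(s+1)/2$, and $p=1$ exactly when $j$ is differentiable at $C$.

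The following lemma is essentially known (Gaffke, 1985), and we prove it for completeness. By the minimax theorem we mean the interchange of supremum and infimum for a bilinear function on two non-empty closed convex sets, one of them bounded ([R], Corollary 37.3.2).

LEMMA 1. *For $M\in\mathcal M\cap\mathcal A(K)$ and $A\in\mathrm{NND}(k)$,*

$$\psi(M,A)=\min_{D\in\mathcal D}\langle R(A),D\rangle.\tag{5}$$

*Every matrix $L_YDL_Y'$ with $D\in\mathcal D$ lies in $\partial g(M)$, and $d(M)=d_g(M)$.*

PROOF. Any $L$ with $K'L=I_s$ can be written as $L_Y+E$, where $K'E=0$ and the columns of $E$ lie in the range of $M$. Then $L'ML=C+E'ME$. Choose $c>0$ such that $x'Ax\le c\,x'Mx$ on the range of $M$. For $0<uc<1$,

$$L'AL\ge(1-uc)L_Y'AL_Y-(uc)^{-1}E'AE\ge(1-uc)R(A)-u^{-1}E'ME.$$

With (1) and (4) this gives

$$C+u(1-uc)R(A)\le J(M+uA)\le C+uR(A).$$

By homogeneity, $\psi(M,A)$ is the limit of $\{\phi(M+uA)-\phi(M)\}/\{u\phi(M)\}$ as $u\searrow0$. Since $j$ is isotone and has directional derivative $j(C)\min_{\mathcal D}\langle\cdot,D\rangle$ at $C$, (5) follows.

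If $B=L_YDL_Y'$, then $\langle M,B\rangle=1$ and $\phi(A)\le j(L_Y'AL_Y)\le\phi(M)\langle A,B\rangle$. As $\log x\le x-1$, this shows that $B\in\partial g(M)$. On the other hand, every $B\in\partial g(M)$ has $\langle M,B\rangle=1$, by homogeneity, and so $\psi(M,A)\le\langle A,B\rangle$. Therefore $\psi(M,A)=\min_{B\in\partial g(M)}\langle A,B\rangle$, and the minimax theorem yields $d(M)=d_g(M)$.

**3. Optimality of singular information matrices using few points.** Let $S$ be any set whose convex hull is $\mathcal M$. Its members, which may have any rank, represent the one-point designs. Let $S_n$ be the set of convex combinations of at most $n$ members of $S$, and put

$$d_n(M)=\sup_{A\in S_n}\psi(M,A).$$

Thus $d_n(M)\le1$ says that $M$ cannot be improved by mixing it with an $n$-point design.

To compare $d_n$ with $d$, fix $D\in\mathcal D$ and write $r(A)=\langle R(A),D\rangle$ and $r_n=\sup_{S_n}r$. As an infimum of linear functions, $r$ is upper semi-continuous. We shall delete support points one at a time, with the help of a form of the case-deletion formula of least squares. Deletion guided by leverages is familiar in subset selection; see Avron and Boutsidis (2013).

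LEMMA 2. *Let $0\le E\le A$, let $L=L_Y$ satisfy $Z'AL=0$, and put $h=\operatorname{tr}\{(Z'AZ)^+Z'EZ\}$. If $h<1$, then*

$$r(A-E)\ge r(A)-\langle L'EL,D\rangle/(1-h).$$

PROOF. The range of $Z'EZ$ lies in that of $Z'AZ$, whence $Z'EZ\le hZ'AZ$. Put $\rho=\langle L'EL,D\rangle$ and, for $X\in\mathbb R^{q\times s}$, put $x=\langle X'Z'AZX,D\rangle^{1/2}$. The normal equation and the triangle inequality give

$$\langle(L+ZX)'(A-E)(L+ZX),D\rangle\ge r(A)+x^2-(\rho^{1/2}+h^{1/2}x)^2.$$

By the Cauchy–Schwarz inequality the last square is at most $\rho/(1-h)+x^2$. Minimization over $X$ proves the lemma.

LEMMA 3. *If $q\ge1$ and $m\ge q+2$, then*

$$\frac{r_{m-1}}{1-q/(m-1)}\ge\frac{r_m}{1-q/m}.$$

PROOF. Put $c=q/\{(m-q)(m-1)\}$, so that $0<c<1$. The assertion is that $r_{m-1}\ge(1-c)r_m$. Fix $A_1,\dots,A_m\in S$ and let $A=\sum w_iA_i$ maximize $r$ over their convex hull. It suffices to show that $r_{m-1}\ge(1-c)r(A)$, and we may assume that every $w_i$ is positive. Take $L$ as in Lemma 2 and put

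$$\rho_i=\langle L'A_iL,D\rangle,\qquad h_i=w_i\operatorname{tr}\{(Z'AZ)^+Z'A_iZ\}.$$

Then $\sum w_i\rho_i=r(A)$ and $\sum h_i\le q$.

For small $\tau>0$, maximality of $A$ and Lemma 2 give

$$(1-\tau)r(A)\ge r(A-\tau A_i)\ge r(A)-\tau\rho_i/(1-\tau h_i/w_i).$$

Letting $\tau\searrow0$ we find $\rho_i\ge r(A)$. Hence $\rho_i=r(A)$ for all $i$.

Next we show that some index $i$ satisfies

$$h_iw_i\le c(1-h_i)(1-w_i).\tag{6}$$

Otherwise $h_i>F(w_i)$ for all $i$, where $F(w)=c(1-w)/\{c+(1-c)w\}$. The function $F$ is convex on $[0,1]$, and Jensen's inequality gives the contradiction

$$q\ge\sum h_i>mF(1/m)=q.$$

An index satisfying (6) has $h_i<1$. Lemma 2, with $E=w_iA_i$, now yields

$$r_{m-1}\ge\frac{r(A-w_iA_i)}{1-w_i}\ge r(A)\left\{1-\frac{h_iw_i}{(1-h_i)(1-w_i)}\right\}\ge(1-c)r(A),$$

as required.

THEOREM 1. *Let $M\in\mathcal M\cap\mathcal A(K)$, with $q$ and $p$ as in Section 2.*

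(a) *If $n\ge sq+p$, then $d_n(M)=d(M)$. Thus $M$ is optimal if and only if $g'(M;A-M)\le0$ for all $A\in S_{sq+p}$.*

(b) *If $q<n\le sq+1$, then*

$$\kappa_n d(M)\le d_{pn}(M)\le d(M),\qquad\text{where}\quad\kappa_n=\frac{1-q/n}{1-q/(sq+1)}.$$

*In particular, if $j$ is differentiable at $J(M)$, then for every $n>q$,*

$$\operatorname{eff}(M)\ge(1-q/n)/d_n(M).\tag{7}$$

PROOF. We use Carathéodory's theorem in the following form. Given $y_1,\dots,y_m\in\mathbb R^l$ and a probability vector $w$, there is a vector $x\ge0$ with at most $l$ non-zero entries such that $\sum x_iy_i=\sum w_iy_i$ and $\sum x_i\le1$. Indeed, one takes a basic solution of the linear program of minimizing $\sum x_i$ under the equality constraint.

(a) Let $A=\sum w_iA_i$, with $A_i\in S$, have $\psi(M,A)>0$. Let $L=L_Y$ satisfy $Z'AL=0$, and let $D_1,\dots,D_p$ be a basis of the span of $\mathcal D$. Apply the reduction to

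$$y_i=\big(Z'A_iL,\ \langle L'A_iL,D_1\rangle,\dots,\langle L'A_iL,D_p\rangle\big)\in\mathbb R^{sq+p}.$$

The matrix $\tilde A=\sum x_iA_i$ satisfies $Z'\tilde AL=0$. Hence $R(\tilde A)=L'\tilde AL$, and $\langle R(\tilde A),D\rangle=\langle R(A),D\rangle$ for all $D\in\mathcal D$. In particular $x\ne0$. By (5), the member $\tilde A/\sum x_i$ of $S_{sq+p}$ has sensitivity at least $\psi(M,A)$.

(b) The same argument for a single $D\in\mathcal D$ gives $r_{sq+1}=\sup_{\mathcal M}r\ge d(M)$. Repeated use of Lemma 3 then shows that

$$\sup_{A\in S_n}\langle R(A),D\rangle\ge\kappa_nd(M),\qquad\text{for all }D\in\mathcal D.$$

Let $0<\lambda<\kappa_nd(M)$. Apply the minimax theorem to $\mathcal D$ and the closed convex hull of $R(S_n)$. It provides a finite convex combination $\sum w_iR(E_i)$, with $E_i\in S_n$, whose inner product with every $D\in\mathcal D$ exceeds $\lambda$.

Now apply the reduction to the vectors $(\langle R(E_i),D_l\rangle)_{l\le p}$. The matrix $E=\sum x_iE_i/\sum x_i$ lies in $S_{pn}$, and $\psi(M,E)\ge\lambda$ by superadditivity of $R$. This proves (b). Finally, (7) follows from (3), together with (b) when $n\le sq+1$ and with (a) otherwise.

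The dimension count in (a) is of the kind that bounds the support of an optimal design (Fellman, 1974, Pukelsheim, 1980). The main content of the theorem is (b), which makes (7) independent of both $k$ and $s$. For example, a design of rank deficiency one which no ten-point design improves is at least 90% efficient, for any differentiable $j$. We show next that these numbers of points are needed.

**4. The number of points required.** For $s,q\ge1$ and $0\le\varepsilon<1$, let $N(s,q,\varepsilon)$ be the least $n$ with the following property. In every problem (P) with $s$ parameters of interest and $j$ differentiable on PD($s$), and for every spanning set $S$, each $M\in\mathcal M\cap\mathcal A(K)$ of rank deficiency $q$ with $d_n(M)\le1$ has $\operatorname{eff}(M)\ge1-\varepsilon$.

Our examples come from weighted least squares. Take finitely many pairs $(a_i,b_i)\in\mathbb R^s\times\mathbb R^q$ such that the $b_i$ span $\mathbb R^q$. For a probability vector $w$ put

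$$Q(w)=\min_Y\sum w_i\|a_i+Y'b_i\|^2.$$

Let $Q_n$ be the maximum of $Q$ over the $w$ with at most $n$ non-zero entries, and $Q_\infty$ its maximum over all $w$. The maxima exist by upper semi-continuity. Unit coordinate vectors are written $e_\alpha$ in $\mathbb R^s$ and $f_l$ in $\mathbb R^q$.

LEMMA 4. *If $Q_n<(1-\varepsilon)Q_\infty$, then $N(s,q,\varepsilon)>n$.*

PROOF. Multiply the $a_i$ by a common factor so that $Q_n\le1<(1-\varepsilon)Q_\infty$. Take $k=s+q$, $K=(I_s,0)'$ and $j=\operatorname{tr}$. Let $S$ consist of the matrices $xx'$, where $x$ is one of the vectors $(a_i,b_i)$ or $(e_\alpha,0)$. The matrix $M=KK'/s$ has rank deficiency $q$, with $\phi(M)=1$, $U=K$ and $\mathcal D=\{I_s\}$.

If $A$ gives total weight $\mu$ to the points $(e_\alpha,0)$ and weights $(1-\mu)w_i$ to the others, then

$$\psi(M,A)=\operatorname{tr}R(A)=\mu+(1-\mu)Q(w).$$

Hence $d_n(M)\le1$. Here every $L$ in (1) is of the form $L_Y$, so $J(A)=R(A)$ for positive definite $A$. Mixing a maximizer of $Q$ with a small amount of a positive definite member of $\mathcal M$ shows that $v\ge Q_\infty$. Thus $\operatorname{eff}(M)<1-\varepsilon$.

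THEOREM 2. *Let $s,q\ge1$.*

(a) *$N(s,q,0)=sq+1$. More generally, the number $sq+p$ in Theorem 1(a) cannot be lowered for any $p$ with $1\le p\le s(s+1)/2$.*

(b) *For $0<\varepsilon<1$,*

$$q\min(s,1/\varepsilon)/290\le N(s,q,\varepsilon)\le\min(sq+1,\lceil q/\varepsilon\rceil).$$

(c) *For fixed $q$ and $0<\varepsilon<1$, and all sufficiently large $s$, $N(s,q,\varepsilon)\ge q/\varepsilon-q+1$.*

PROOF. The upper bounds are contained in Theorem 1.

(a) Take the $sq$ pairs $(e_\alpha,f_l)$ and the pair $(-s^{-1/2}\sum e_\alpha,\ s^{1/2}\sum f_l)$. Every $a_i$ is a unit vector, so $Q(w)\le1$, with equality if and only if $\sum w_ib_ia_i'=0$. This happens exactly when all $sq+1$ weights are equal. Thus $Q_{sq}<Q_\infty$, and Lemma 4 applies.

For general $p$, let $C_0=\sum a_ia_i'$, summed over these pairs. Adjoin $p-1$ pairs $(a,0)$ with $\|a\|=1$, such that their matrices $aa'$ and $C_0$ are linearly independent. Let $\Pi$ be the orthogonal projection onto the matrices of trace zero in the span of these $p$ matrices. Let $\bar C$ be the average of all $sq+p$ matrices $a_ia_i'$, and define, with the Frobenius norm,

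$$j(E)=\operatorname{tr}E-\tfrac14\|\Pi\{E-(\operatorname{tr}E)\bar C\}\|.$$

This is an information functional, since it is concave, positively homogeneous and at least $\frac12\operatorname{tr}E$ on NND($s$).

Take $K=(I_s,0)'$ and $M=K\bar CK'$. Then the span of $\mathcal D$ is that of $I_s$ and the range of $\Pi$, which has dimension $p$. Moreover $j=\min_{\mathcal D}\langle\cdot,D\rangle$. If $A_w$ is the information matrix of weights $w$ on the pairs, then

$$\psi(M,\mu M+(1-\mu)A_w)=\mu+(1-\mu)j(R(A_w)),\qquad j(R(A_w))\le Q(w)\le1.$$

Equality throughout requires equal weights on the first $sq+1$ pairs, and then $\sum w_ia_ia_i'=\bar C$. By linear independence it holds exactly for uniform $w$. Hence the maximum of $j(R(A_w))$ over the $w$ with a zero entry is less than one.

Keeping $j$ and $M$ fixed, multiply the $a_i$ by a factor slightly greater than one, and let $S$ consist of $M$ and the information matrices of the pairs. Then $d_{sq+p-1}(M)\le1<d(M)$.

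For (b) and (c), put $G=q+1$ and choose $b_1,\dots,b_G$ which span $\mathbb R^q$ and sum to zero. Then $(Y'b_1,\dots,Y'b_G)$ ranges over all $G$-tuples of vectors in $\mathbb R^s$ with sum zero. The pairs $(e_1,b_i)$ have $Q_q=0$ and $Q_\infty=1$, so that

$$N(s,q,\varepsilon)\ge q+1.\tag{8}$$

Now form $G$ groups of $\ell$ pairs each. Group $i$ consists of

$$(u_{i\alpha}+\theta^{1/2}e_1,\ b_i),\qquad\alpha=1,\dots,\ell,$$

where $\theta\ge0$ and $u_{i1},\dots,u_{i\ell}$ are orthonormal and orthogonal to $e_1$. Given $w$, let group $i$ have total weight $W_i$ and $n_i$ support points. If $W_i>0$, let $\bar u_i$ be the weighted mean of its vectors $u_{i\alpha}$. Then $P_i=\|\bar u_i\|^2\ge1/n_i$.

If all $W_i$ are positive, splitting the sum of squares within and between groups gives

$$Q(w)=1-\sum W_iP_i+\frac{\theta G^2+\|\sum\bar u_i\|^2}{V},\qquad V=\sum\frac1{W_i}\ge G^2.\tag{9}$$

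If some $W_i$ vanishes, all the remaining group means can be fitted exactly. The last term is then absent, and $Q(w)\le1-1/n$ whenever $\sum n_i\le n$. Uniform weights show that

$$Q_\infty\ge1+\theta-1/\ell.\tag{10}$$

(b) Put $\nu=\lfloor\min(s,1/\varepsilon)/145\rfloor$. If $\nu=0$ the assertion follows from (8). Otherwise take $n=\nu G$, $\ell=72\nu$ and $\theta=1$. Divide the groups into two classes, each containing at least $G/3$ of them. Let all groups of a class use the same orthonormal system, and let the two systems be orthogonal to each other. This is possible because $s\ge2\ell+1$.

Let $w$ have at most $n$ support points. If some $W_i=0$, then $Q(w)\le1$. If $V\ge2G^2$, then $Q(w)\le3/2$, because $\|\sum\bar u_i\|^2\le V\sum W_iP_i$.

Suppose then that $V<2G^2$. Each class contributes at least $G^2/9>V/18$ to $V$, and hence at most $17V/18$. The Cauchy–Schwarz inequality within each class, and Hölder's inequality, give respectively

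$$\Big\|\sum\bar u_i\Big\|^2\le\frac{17}{18}V\sum W_iP_i,\qquad G^3\le nV\sum\frac{W_i}{n_i}.$$

Thus $\sum W_iP_i\ge G/(2n)$, and (9) yields $Q(w)\le2-G/(36n)=2-2/\ell$.

This last bound therefore holds in every case. With (10) it gives

$$Q_n/Q_\infty\le1-1/(2\ell-1)<1-\varepsilon.$$

By Lemma 4, $N(s,q,\varepsilon)>\nu G\ge q\min(s,1/\varepsilon)/290$.

(c) Let $n\ge1$ be the largest integer less than $q/\varepsilon-q+1$, and take $\theta=(q-1)/n$. Let all the $u_{i\alpha}$ be mutually orthogonal, which is possible when $s\ge G\ell+1$. We claim that $Q_n\le1-1/n$.

Only the case of positive $W_i$ needs attention. Put $z_i=VW_i-1$, so that $\sum z_i=V-G$. We have $z_i=(1-x_i)/x_i$, where the numbers $x_i=1/(VW_i)$ sum to one. The inequality of the arithmetic and geometric means, applied to each $1-x_i=\sum_{l\ne i}x_l$, shows that $\prod z_i\ge q^G$. Applied to the $Gq$ terms $(z_iz_l)^{1/2}$ with $i\ne l$, it then gives

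$$n\sum z_iP_i\ge\Big(\sum z_i^{1/2}\Big)^2\ge V-G+Gq^2=V+(q-1)G^2.$$

By (9), $Q(w)=1+(\theta G^2-\sum z_iP_i)/V\le1-1/n$, as claimed. Hence, by (10),

$$\limsup_{\ell\to\infty}Q_n/Q_\infty\le1-q/(n+q-1)<1-\varepsilon.$$

Lemma 4 completes the proof.

Part (c) shows that the coefficient $q$ in (7) cannot be replaced by any smaller number independent of $s$ and $n$. For non-differentiable $j$, we do not claim that the factor $p$ in Theorem 1(b) is best possible. We turn now from the evaluation of $d$ to its minimization.

**5. A general augmentation theorem.** In this section and the next, $\mathcal M$ may be any subset of a Hausdorff topological vector space which is *closed under countable mixtures*. This means that $\sum w_iA_i$ converges to a member of $\mathcal M$ whenever $A_i\in\mathcal M$, $w_i\ge0$ and $\sum w_i=1$. The criterion is any concave function $\phi:\mathcal M\to[0,\infty)$ which is not identically zero. We call this the *general problem*.

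It includes (P). It also includes the set of all probability measures on an arbitrary measurable design region, under the total variation norm, with criteria that involve infinitely many nuisance parameters or an infimum over infinitely many models.

The value $v=\sup\phi$ is finite: if $\phi(A_i)\ge4^i$ for $i\ge1$, then $\phi(\sum2^{-l}A_l)\ge2^i$ for every $i$, which is impossible. We define $\psi$ and $d$ by (2), allowing the value $+\infty$. Concavity of $\psi(M,\cdot)$ and the inequalities (3) persist.

The next lemma uses the iteration of Bishop and Phelps (1963) and Ekeland (1974). Non-negativity and countable mixtures take the place of semi-continuity and completeness.

LEMMA 5. *Let $f:\mathcal M\to[0,\infty)$ be concave, with supremum $w$, and let $\varepsilon>0$. Then there is an $A^*\in\mathcal M$ such that $f(A^*)\ge w-\varepsilon$ and*

$$f((1-\tau)A^*+\tau E)\le(1-\tau)f(A^*)+\tau(w+\varepsilon),\qquad\text{for all }E\in\mathcal M,\ 0<\tau<1.\tag{11}$$

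PROOF. Put $\rho=w+\varepsilon-f$, so that $\rho\ge\varepsilon$. Call the step from $A$ to $(1-\tau)A+\tau E$, where $E\in\mathcal M$ and $0\le\tau<1$, *admissible of size $\tau$* if

$$\rho((1-\tau)A+\tau E)\le(1-\tau)\rho(A).$$

Steps of size zero are admissible. Successive admissible steps of sizes $\tau$ and $\sigma$ compose to one of size $1-(1-\tau)(1-\sigma)\ge\sigma$.

Start from $A_0$ with $f(A_0)\ge w-\varepsilon$. Pass from $A_i$ to $A_{i+1}=(1-\tau_i)A_i+\tau_iE_i$ by an admissible step whose size is at least half the supremum of the admissible sizes at $A_i$. Put $\pi_i=\prod_{l<i}(1-\tau_l)$. The sequence $\rho(A_i)/\pi_i$ is non-increasing, so $\pi_i\ge\varepsilon/\rho(A_0)$. Hence $\pi_i$ decreases to some $\pi>0$, and $\tau_i\to0$.

With $u_i=1/\pi_{i+1}-1/\pi_i$ we have $A_{i+1}/\pi_{i+1}=A_i/\pi_i+u_iE_i$. The countable mixture $A^*=\pi(A_0+\sum u_iE_i)$ belongs to $\mathcal M$, and for each $i$,

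$$A^*=(\pi/\pi_i)A_i+(1-\pi/\pi_i)T_i,\qquad\text{for some }T_i\in\mathcal M.$$

Since $f$ is concave and non-negative, $f(A^*)\ge(\pi/\pi_i)f(A_i)$. The sequence $f(A_i)$ is non-decreasing, and so $f(A^*)\ge\lim f(A_l)\ge w-\varepsilon$. Therefore

$$\rho(A^*)\le\lim\rho(A_l)\le(\pi/\pi_i)\rho(A_i),$$

and the step from $A_i$ to $A^*$ is admissible.

By composition, any admissible step from $A^*$ has size at most $2\tau_i$ for all $i$. Thus no step of positive size from $A^*$ is admissible, and (11) follows.

THEOREM 3. *In the general problem, let $M\in\mathcal M$ and $0<t<1$. Then*

$$\sup_{A\in\mathcal M}\frac1{d((1-t)M+tA)}\ \ge\ \max\left\{t+\frac{1-t}{d(M)},\ \frac{t}{1-(1-t)\operatorname{eff}(M)}\right\}.\tag{12}$$

*If $A$ maximizes $\phi((1-t)M+tA)$ over $\mathcal M$, then $1/d((1-t)M+tA)$ is itself at least the right side. In problem* (P) *such an $A$ exists whenever $M\in\mathcal A(K)$.*

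PROOF. Put $f(A)=\phi((1-t)M+tA)$. Its supremum $w$ satisfies $w\ge\phi(M)$ and $w\ge tv>0$. For $0<\varepsilon<w$ take $A^*$ from Lemma 5. If $f$ has a maximizer, we may instead take it for $A^*$, with $\varepsilon=0$.

Let $M^*=(1-t)M+tA^*$. By (2) and (11),

$$\phi(M^*)\,\psi(M^*,(1-t)M+tE)\le w+\varepsilon,\qquad E\in\mathcal M.$$

Concavity of $\psi(M^*,\cdot)$, together with $\phi(M^*)\psi(M^*,M)\ge\phi(M)$, turns this into

$$(1-t)\phi(M)+t\,\phi(M^*)\psi(M^*,E)\le w+\varepsilon.$$

Taking the supremum over $E$ and using $\phi(M^*)\ge w-\varepsilon$, we obtain

$$\frac1{d(M^*)}\ge\frac{t(w-\varepsilon)}{w+\varepsilon-(1-t)\phi(M)}.$$

The right side is continuous at $\varepsilon=0$, where it equals $t/\{1-(1-t)\phi(M)/w\}$.

The inequality $w\le v$ gives the second term of (12), which dominates the first when $d(M)=\infty$. When $d(M)$ is finite, the quotient in (2) at $\tau=t$ shows that $w\le\phi(M)\{1-t+td(M)\}$, and this gives the first term.

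Finally, in (P) with $M\in\mathcal A(K)$, the compact set $(1-t)M+t\mathcal M$ lies in $\mathcal A(K)$. There $\phi$ is upper semi-continuous, by (1) and the continuity of $j$ on PD($s$), so the maximum is attained.

No better bound in terms of $t$, $d(M)$ and $\operatorname{eff}(M)$ is possible, even for E-optimality. Let $0<\gamma<1$ and $1/\gamma\le\delta<\infty$. Take $K=I_3$ and $j=\lambda_{\min}$, and let $\mathcal M$ consist of the matrices $M_x=\operatorname{diag}(l_1(x),l_2(x),1)$, $0\le x\le1$, where

$$l_1(x)=\gamma\{1+(\delta-1)x\},\qquad l_2(x)=\gamma+\eta+(1-\gamma-2\eta)x/t.$$

For small $\eta>0$ we have $v=1$, $\operatorname{eff}(M_0)=\gamma$ and $d(M_0)=\delta$. The augmentations of $M_0$ are the $M_x$ with $x\le t$, and for these $l_2(x)<1$. Hence

$$1/d(M_x)\le1/\psi(M_x,M_1)\le\max_{i=1,2}\,l_i(t)/l_i(1).$$

As $\eta\searrow0$ this tends to the right side of (12).

Theorem 3 also shows where to look for Silvey's matrix. As in [PT], let $\mathcal H(M)$ be the set of $k\times q$ matrices whose range, together with that of $M$, spans $\mathbb R^k$. Theorem 2 of [PT] states that $M\in\mathcal M\cap\mathcal A(K)$ is optimal if and only if some $H\in\mathcal H(M)$ and $B\in\partial g(M+HH')$ satisfy $\max_{E\in\mathcal M}\langle E,B\rangle\le1$.

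COROLLARY 3.1. *In problem* (P), *let $M\in\mathcal M\cap\mathcal A(K)$ be singular, let $A_0\in\mathcal M\cap\mathrm{PD}(k)$, and let $0<t<1$. Let $A$ maximize $\psi(M,\cdot)$ over $(1-t)A_0+t\mathcal M$. Then $H=AZ$ lies in $\mathcal H(M)$, and some $B\in\partial g(M+HH')$ satisfies*

$$d(M)\le\max_{E\in\mathcal M}\langle E,B\rangle\le d(M)/t.$$

PROOF. By (5), the function $\phi_1=\psi(M,\cdot)$ is non-negative, concave, positively homogeneous and upper semi-continuous. Thus $A$ exists. It is positive definite, so $Z'H$ is non-singular and $H\in\mathcal H(M)$.

Let $L=L_Y$ solve $Z'AL=0$. Differentiation of (4) gives $R(A+uE)=R(A)+uL'EL+o(u)$. Apply Theorem 3 to the criterion $\phi_1$ at $A_0$, noting that the right side of (12) is at least $t$. For every $E\in\mathcal M$ we obtain

$$\min_{D\in\mathcal D}\langle L'EL,D\rangle\le\lim_{u\searrow0}\frac{\phi_1(A+uE)-\phi_1(A)}u\le\frac{\phi_1(A)}t\le\frac{d(M)}t.$$

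By the minimax theorem there is a $D\in\mathcal D$ for which $B=LDL'$ obeys the upper bound. By Lemma 1, $B\in\partial g(M)$, which gives the lower bound. Since $H'L=0$, we have $\langle HH',B\rangle=0$ and, by (1), $J(M+HH')=J(M)$. Hence $B\in\partial g(M+HH')$.

**6. Equivalence theorems of Kiefer–Wolfowitz type without closure.** Unlike its prototype for D-optimality, the function $d$ need be neither continuous nor quasi-convex. For E-optimality on the non-negative definite $3\times3$ matrices of trace one, $d(M)=1/(m\lambda)$, where $\lambda>0$ is the least eigenvalue and $m$ its multiplicity. So $d=5/3$ at $\operatorname{diag}(.3,.3,.4)$ and at $\operatorname{diag}(.3,.4,.3)$, while $d=10/3$ at their midpoint. Nevertheless $d$ has no false minima.

THEOREM 4. *In the general problem, whether or not an optimal design exists,*

$$\inf_{M\in\mathcal M}d(M)=1,\qquad v=\inf_{\phi(M)>0}\phi(M)d(M).\tag{13}$$

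*For every $M\in\mathcal M$ the following are equivalent:*

(a) *$M$ maximizes $\phi$ over $\mathcal M$.*

(b) *$M$ minimizes $d$ over $\mathcal M$.*

(c) *$d(M)=1$.*

(d) *For some $t\in(0,1)$, $M$ minimizes $d$ over $(1-t)M+t\mathcal M$.*

*In problem* (P), *where $d=d_g$, the infima in* (13) *may be restricted to $\mathcal M\cap\mathrm{PD}(k)$, and a further equivalent statement is:*

(e) *$M$ is a local minimizer of $d_g$ on $\mathcal M$.*

PROOF. The right side of (12) is at least $t$. Letting $t\nearrow1$ gives the first equality in (13), and the second follows from $v\le\phi(M)d(M)\le v\,d(M)$. In (P) we may start from a positive definite $M$, all of whose augmentations are positive definite.

(a) $\Leftrightarrow$ (c): This follows from (2) and (3).

(c) $\Rightarrow$ (b) $\Rightarrow$ (d): This holds because $d\ge1$ and $M\in(1-t)M+t\mathcal M\subset\mathcal M$.

(d) $\Rightarrow$ (c): By (12), $1/d(M)\ge t+(1-t)/d(M)$, whence $d(M)\le1$.

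In (P), (b) implies (e). Also (e) implies (d), because $\mathcal M$ is bounded and so $(1-t)M+t\mathcal M$ shrinks to $M$ as $t\searrow0$.

In particular, the inequality $\inf_{\mathcal M}d_g>1$ contemplated in Section 6 of [PT] never occurs. Within (P), that conclusion alone is close in spirit to the usual regularization of singular problems, by perturbing the criterion (Atwood, 1980) or by mixing with a non-singular design (Fedorov and Hackl, 1997). Theorem 3 adds the exact rate, the local statement and the freedom from compactness.

Countable mixtures cannot be replaced by finite ones. On the finitely supported probability vectors $\xi=(\xi_1,\xi_2,\dots)$, let $\phi(\xi)=\sum\min(\xi_i,2^{-i-1})$, so that $0<\phi\le\frac12$. Moving a small mass $\tau$ to a new point produces a value of at least $(1-\tau)\phi(\xi)+\tau$. Hence $d\ge2$ everywhere.

Lastly, it is pointed out in [PT] that $d_g$ need not tend to one along an optimizing sequence. A vanishing augmentation always repairs this, with a square-root rate like that in the theorem of Brøndsted and Rockafellar (1965).

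COROLLARY 4.1. *In the general problem, let $\operatorname{eff}(M)\ge1-t^2$, where $0<t<1$. Then there is an $A\in\mathcal M$ such that $d((1-t)M+tA)\le1+t$.*

PROOF. The second term on the right of (12) is at least $1/(1+t-t^2)$, which is strictly greater than $1/(1+t)$.
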